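\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\col}{\mathit{col}}
\newcommand{\leak}{\mathit{leak}}
\newcommand{\rate}{\mathit{rate}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NEXP}{\texttt{NEXPTIME}}

\title{Near-Optimal Scheduler Synthesis for\\ Leakage Rates against Multiple Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information-flow policies are hyperproperties: they constrain the set of all executions of a system. Whether a scheduler has a strategy whose set of outcomes satisfies such a policy is undecidable, already for two observers with incomparable views. We show that the question can be answered up to an arbitrarily small error once leakage is measured in bits per step.

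We consider finite stochastic game structures in which a fully informed, randomized scheduler must satisfy an $\omega$-regular specification on every outcome. Any number of observers know the scheduler's strategy, interact with the system, and collude with insiders. Leakage is measured by min-entropy capacity or by R\'enyi capacity of any rational order above $1$. Given target rates and $\eps>0$, our algorithm either constructs a finite-state scheduler that exceeds no target by more than $\eps$, or establishes that no scheduler meets the targets. No hierarchy among the observers is needed. The result also holds for deterministic schedulers in deterministic structures, a setting that contains the undecidable architecture of Pnueli and Rosner. There the gap problem is \NEXP-complete for parity specifications, any fixed number $k\geq 2$ of observers, and $1/\eps$ in unary. For $\eps=0$, both settings are undecidable.
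\end{abstract}

\section{Introduction}

Hyperproperties~\cite{CS10} relate several executions of a system. The standard example is non-interference, which requires that what an observer sees does not depend on secret inputs. In a concurrent system, the answer depends on how the non-determinism is resolved. A designer therefore wants to know whether the scheduler has a \emph{strategy} that is functionally correct and avoids leakage.

This question motivated Beutner and Finkbeiner to introduce the logic \texttt{HyperATL}$^*$~\cite{BF21,BF23}. They note that its direct reading, in which one strategy must produce a \emph{set of outcomes} that satisfies a hyperproperty, subsumes the undecidable realizability problem for \texttt{HyperLTL}~\cite{FHLST18}. Their logic instead attaches strategies to individual paths. In their strategic non-interference, for example, the strategy may be chosen anew for every reference path. This gives decidable model checking, but does not in general give one scheduler that can be deployed.

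The obstacle already appears for non-interference. Require that one output depends only on a first input, and another output only on a second. This is the distributed synthesis problem of Pnueli and Rosner~\cite{PR90}. The usual way to recover decidability is to order the observers by how much they know~\cite{FS05,FHLST18,BMMRV21}. That excludes the basic situation in security, namely two users who distrust each other.

In this paper, we keep the direct reading and allow any number of unordered observers. What we relax is the requirement that \emph{nothing} leaks.

\subparagraph{Leakage Rates}
Many systems cannot function without some leakage, and the goal is then to limit the bandwidth of their covert channels. Fix a scheduler $\sigma$. An insider chooses a strategy $f$ that depends on a secret. An observer interacts with the system using a strategy $g$ and obtains a view $v$ of the first $n$ steps. The min-entropy capacity~\cite{Smith09,BCP09,Mestel19} of this channel is
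\[
\leak_n(\sigma)=\log\ \max_g\ \sum_v\ \max_f\ \Pr\nolimits^{\sigma,f,g}[v].
\]
A uniformly chosen secret of $u$ bits is guessed with probability at most $2^{\leak_n(\sigma)-u}$. The \emph{leakage rate} is $\limsup_n \leak_n(\sigma)/n$. With $k$ observers, a scheduler has a vector of $k$ rates, and protecting against one observer may help another. We ask which vectors can be achieved by schedulers that satisfy a given $\omega$-regular specification, such as fairness.

\subparagraph{Scheduler Synthesis}
For finite structures and a fully informed scheduler, we show that the set of achievable vectors can be approximated to any precision (Theorem~\ref{thm:main} and Corollary~\ref{cor:pareto}). A positive answer of our algorithm comes with a finite-state scheduler. It satisfies the specification on every outcome and misses each target rate by at most $\eps$. A negative answer rules out all schedulers, including those that use infinite memory or are not computable.

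The algorithm cuts time into blocks of $n$ steps. Each block is summarized by a \emph{label}, which records its final state, its least colour in the parity condition, and the number of bits charged to each observer. The number of labels is polynomial in $n$, so remembering them costs only $O(\log n)$ bits of leakage per block. A scheduler that remembers nothing else about earlier blocks is a strategy in an energy parity game of perfect information.

The difficulty is to show that nothing else needs to be remembered. An arbitrary scheduler may hold random keys of which each observer has seen a different part. After a block, each observer then faces a different mixture of continuations. Conditioning on the actual history gives the keys away, and a mixture that is good against one observer may be bad against another. We prove that the histories of a block can be split into polynomially many parts such that, within each part, one mixture serves against all observers (Lemma~\ref{lem:align}).

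\subparagraph{Contributions}
Our results are the following.
\begin{itemize}
\item We synthesize fully informed randomized schedulers that surely satisfy an $\omega$-regular specification and whose leakage rates are optimal up to $\eps$. This covers finite stochastic structures, any number of observers, and all rational R\'enyi orders $\alpha>1$ as well as $\alpha=\infty$. Observers who supply no inputs may be asynchronous.
\item We prove the same for deterministic schedulers in deterministic structures. This gives an approximate form of distributed synthesis for processes that read arbitrary subsets of the environment's inputs.
\item We show that the deterministic gap problem is \NEXP-complete for fixed $k\geq 2$, parity specifications and unary $1/\eps$. We also show that the error $\eps$ cannot be removed in either setting.
\end{itemize}

\section{Preliminaries}

Logarithms are to base $2$, and $\one_A$ is the indicator function of a set $A$.

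\subparagraph{Game Structures}
We use a stochastic version of the multi-stage game structures of~\cite{BF21}, with the scheduler in the last stage. A \emph{game structure} is a tuple $\G=(S,s_0,\Xi,M,Y,\delta,\col)$. Here $S$ is a finite set of states with initial state $s_0$, and $\Xi$ is a finite set of \emph{input agents} with moves from a finite set $M$. We write $X=M^\Xi$ for the set of inputs. The finite set $Y$ contains the moves of the scheduler. The function $\delta$ maps each element of $S\times X\times Y$ to a rational distribution on $S$, and $\col:S\to\mathbb{N}$ is a colouring. We call $\G$ \emph{deterministic} if all probabilities are $0$ or $1$. The size of an explicit encoding is $|\G|$.

A \emph{history} of length $n$ from $s$ is a sequence $h=s\,(x_1,y_1,s_1)\cdots(x_n,y_n,s_n)$, and $H_n(s)$ is the set of these histories. If $h$ ends in the state where $h'$ starts, their concatenation is $hh'$.

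\subparagraph{Schedulers}
A \emph{scheduler} $\sigma$ from $s$ maps a history from $s$ and the current input to a distribution on $Y$. Unless stated otherwise, $s=s_0$. It is \emph{deterministic} if all its probabilities are $0$ or $1$. It is \emph{finite-state} if its distributions are rational and are selected by a finite automaton reading the history and the input. The \emph{weight} of a history is given by $w_\sigma(s)=1$ and, for $h$ ending in $t$,
\[
w_\sigma\big(h\,(x,y,t')\big)=w_\sigma(h)\cdot\sigma(h,x)(y)\cdot\delta(t,x,y)(t').
\]
We write $w^n_\sigma$ for the restriction of $w_\sigma$ to $H_n(s)$. Its values sum to $|X|^n$.

An \emph{outcome} of $\sigma$ is an infinite history all of whose prefixes have positive weight. The scheduler is \emph{correct} if, on every outcome, the least colour that occurs infinitely often is even. Any $\omega$-regular specification takes this form after a product with a deterministic parity automaton, whose state is hidden from the observers.

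We need two operations. The \emph{residual} $\sigma/h$ behaves as $\sigma$ does after $h$, so $w_\sigma(hh')=w_\sigma(h)\,w_{\sigma/h}(h')$. Given finitely many schedulers $\sigma_j$ from one state and probabilities $\pi_j$, their \emph{mixture} $\tau$ averages the distributions $\sigma_j(h,x)$ in proportion to $\pi_j w_{\sigma_j}(h)$. By induction on histories, $w_\tau=\sum_j\pi_j w_{\sigma_j}$.

\subparagraph{Energy Parity Games}
A $k$-dimensional \emph{energy parity game} is a finite turn-based game of perfect information with colours on the vertices and vectors from $\mathbb{Z}^k$ on the edges. Player~$0$ \emph{wins} if she has a strategy and a number $K$ such that, on every resulting play, the parity condition holds and all prefix sums are at least $-K$ in every coordinate.

\begin{theorem}[\cite{CRR14,CJLS17}]\label{thm:energy}
The winner of a $k$-dimensional energy parity game with $V$ vertices, $d$ colours and entries of absolute value at most $W\geq2$ can be determined in time $(VW)^{\mathrm{poly}(k,d)}$. If Player~$0$ wins, she has a finite-memory winning strategy, and one can be computed.
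\end{theorem}

\section{Leakage Rates}\label{sec:rates}

An \emph{observer} is a tuple $(\Xi_L,o_L,o_H,\alpha)$. The agents in $\Xi_L\subseteq\Xi$ are \emph{low} and act for the observer. The other input agents are \emph{high} and act for the insider. The functions $o_L$ and $o_H$ map states to what the two sides see. The \emph{order} $\alpha$ is a rational number above $1$, or $\infty$. We put $\alpha^*=\alpha/(\alpha-1)$ and $\infty^*=1$.

The \emph{low view} of a history lists, for $j=1,\dots,n$, the low part of $x_j$ and the value $o_L(s_j)$. The \emph{high view} is defined likewise. A \emph{low strategy} $g$ maps low views to low inputs, and a \emph{high strategy} $f$ maps high views to high inputs. For all $f$ and $g$, the weights $w^n_\sigma$ of the histories consistent with both form a probability distribution.

An observer with $\Xi_L=\emptyset$ may alternatively be declared \emph{asynchronous}. Its low view then lists $o_L(s_j)$ only for those steps that change the value of $o_L$. The high view is as before. For both kinds of observer, the view of $hh'$ is the view of $h$ followed by the view of $h'$.

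\subparagraph{Leakage}
We assign a mass to every function $\varphi:H_n(s)\to\Rp$, so that we can also speak about parts of a scheduler's behaviour. Let $\varphi[f,g,v]$ be the sum of $\varphi(h)$ over all $h$ that are consistent with $f$ and $g$ and have low view $v$. Let $p$ range over the distributions on the finitely many high strategies for $n$ steps. For a non-negative function $z$ of $f$, put $|z|_p=(\sum_f p(f)z(f)^\alpha)^{1/\alpha}$. For $\alpha=\infty$, let $|z|_p$ be the maximum of $z$ on the support of $p$. Define
\[
\|\varphi\|=\max_{g,\,p}\ \sum_v\big|\varphi[\,\cdot\,,g,v]\big|_p .
\]

\begin{definition}
The \emph{leakage} of $\sigma$ in $n$ steps is $\leak_n(\sigma)=\alpha^*\log\|w^n_\sigma\|$, and its \emph{leakage rate} is $\rate(\sigma)=\limsup_n\leak_n(\sigma)/n$. For observers $1,\dots,k$ we write $\|\cdot\|_i$, $\alpha_i$ and $\rate_i$. A vector $r\in\Rp^k$ is \emph{achieved} by $\sigma$ if $\sigma$ is correct and $\rate_i(\sigma)\leq r_i$ for all $i$.
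\end{definition}

For $\alpha=\infty$, this is the quantity from the introduction. For finite $\alpha$, it is the R\'enyi capacity~\cite{Sibson69} of the channel from high strategies to low views, under the best low strategy. In particular, both sides know $\sigma$. The following lemma describes how mass behaves when histories are joined or cut.

\begin{lemma}\label{lem:mass}
The following hold for every observer.
\begin{enumerate}
\item The map $\|\cdot\|$ is monotone, positively homogeneous and subadditive. Moreover, $\max_h\varphi(h)\leq\|\varphi\|\leq\sum_h\varphi(h)$.
\item Let $\varphi:H_n(s)\to\Rp$ be supported on histories ending in $t$, and let $\psi:H_m(t)\to\Rp$. Put $(\varphi\otimes\psi)(hh')=\varphi(h)\psi(h')$, with value $0$ on all other histories. Then $\|\varphi\otimes\psi\|\leq\|\varphi\|\,\|\psi\|$.
\item Let $\ell:H_n(s)\to\Rp$ be supported on histories ending in $t$, and suppose that $\sum_h\ell(h)\varphi(h)\leq\|\varphi\|$ for all $\varphi$. For $\chi:H_{n+m}(s)\to\Rp$, define $\psi$ on $H_m(t)$ by $\psi(h')=\sum_h\ell(h)\chi(hh')$. Then $\|\psi\|\leq(n+1)\|\chi\|$.
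\end{enumerate}
\end{lemma}

Since $1\leq\|w_\sigma^n\|\leq|X|^n$, all rates lie between $0$ and $\alpha^*\log|X|$.

\subparagraph{Two Settings}
In the \emph{randomized setting}, the structure and the schedulers are arbitrary. In the \emph{deterministic setting}, both are deterministic, as in the semantics of \texttt{HyperATL}$^*$. A vector is \emph{achievable} if some scheduler of the setting at hand achieves it. In the deterministic setting, a low strategy under which $q$ views are possible gives the value $q^{1-1/\alpha}$ for the best $p$, and hence leakage $\log q$. The order is thus irrelevant there, and we take $\alpha=\infty$.

\section{Examples of Leakage Policies}

\subparagraph{Non-Deducibility of Strategies}
The leakage is $0$ for all $n$ exactly if, under every low strategy, the distribution of low views is independent of the high strategy. This is the probabilistic form~\cite{Gray91} of non-deducibility of strategies~\cite{WJ90}.

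Suppose that in each step a secret bit $x$ arrives, and the scheduler must output bits $y_1,y_2$ with $y_1\oplus y_2=x$. Observer $i$ sees $y_i$. The two views together determine the secret, so deterministic schedulers satisfy $\rate_1+\rate_2\geq1$. They reach every point of the segment $r_1+r_2=1$ by dividing the steps between the outputs $(x,0)$ and $(0,x)$. A randomized scheduler achieves $(0,0)$ by using $y_1$ as a one-time pad. If, however, $y_1$ must be stored in the state one step ahead and $o_H$ reveals it, then the insider controls $y_2$ and every correct scheduler has $\rate_2=1$. This is the attack of~\cite{WJ90}.

\subparagraph{Distributed Synthesis}
Consider $k$ processes with a joint specification, where process $i$ may read the inputs of the agents in $\Xi_i\subseteq\Xi$. Let the scheduler choose the outputs of all processes. Let observer $i$ have low agents $\Xi_i$ and see the output of process $i$. A deterministic scheduler never leaks to observer $i$ exactly if this output is a function of the inputs that process $i$ has read. Correct schedulers without leakage are therefore the distributed implementations. In general, $\rate_i$ measures how many further bits per step are needed to describe the outputs of process $i$ once its own inputs are known.

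\subparagraph{Asynchronous Executions}
The stutter transformation of~\cite{BF21} adds a scheduler that may pause the system. Fairness, meaning that it does not pause forever, is a B\"uchi condition. Against a synchronous observer, the synthesis problem asks for the fair padding of a program that minimizes the bandwidth of its channels, including the timing channel. An asynchronous observer sees only the changes of the output. Both kinds can occur in one policy.

\section{Scheduler Synthesis}\label{sec:synth}

Our main result is the following.

\begin{theorem}\label{thm:main}
In both the randomized and the deterministic setting, there is an algorithm that takes a game structure, observers $1,\dots,k$, a rational vector $r\in\Rp^k$ and a rational $\eps>0$, and does one of the following:
\begin{enumerate}
\item it returns a finite-state scheduler that achieves $(r_1+\eps,\dots,r_k+\eps)$, or
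\item it correctly reports that $r$ is not achievable.
\end{enumerate}
\end{theorem}

We give the construction here. The lemmas and propositions are proved in the appendix.

\subsection{The Block Game}

Fix a block length $n\geq1$, and let $p_{\min}$ be the least positive probability in $\G$. Put
\[
D=2n|Y|^2,\qquad B=\big\lceil n\log(|X|D/p_{\min})\big\rceil,\qquad \Gamma=4(n+1)k^{2k+1}.
\]
The set of \emph{labels} is $\Lab=S\times\col(S)\times\{-B,\dots,B\}^k$.

\begin{definition}
A \emph{block} at $s$ is a pair $(\beta,\lab)$. Here $\beta$ is a scheduler for $n$ steps from $s$ whose probabilities are multiples of $1/D$. In the deterministic setting, $\beta$ is deterministic. The function $\lab$ assigns a label to each $h\in H_n(s)$ with $w_\beta(h)>0$. For every label $a=(t,c,e)$, the set $A=\lab^{-1}(a)$ must satisfy:
\begin{enumerate}
\item every history in $A$ ends in $t$, and $c$ is the least colour of its states $s_1,\dots,s_n$;
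\item $\|w^n_\beta\cdot\one_A\|_i\leq2^{e_i}$ for all $i$.
\end{enumerate}
\end{definition}

There are finitely many candidates for a block. Condition~2 is decidable, since it is a statement in the first-order theory of the reals. Note that a charge $e_i$ can be negative when $A$ is unlikely.

For a budget $b\in\mathbb{Z}^k$, the \emph{block game} $\mathcal{B}(n,b)$ starts in $s_0$ and proceeds in rounds. In state $s$, Player~$0$ chooses a set $R\subseteq\Lab$ that is the range of $\lab$ for some block at $s$. Player~$1$ chooses a label $(t,c,e)\in R$. The round has colour $c$ and weight $b-e$, and the next round starts in $t$. This is an energy parity game whose vertices are the states, the pairs $(s,R)$, and the labels. Vertices other than labels get the largest colour.

\subparagraph{From Strategies to Schedulers}
A strategy of Player~$0$ is turned into a scheduler by executing the chosen block and treating the label of the resulting history as the answer of Player~$1$.

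\begin{proposition}\label{prop:sound}
If Player~$0$ wins $\mathcal{B}(n,b)$, one can compute a correct finite-state scheduler $\sigma$ with $\rate_i(\sigma)\leq\alpha_i^*(b_i+\log|\Lab|)/n$ for all $i$.
\end{proposition}

\subsection{Aligning the Observers}

For the converse, we must cut an arbitrary scheduler into blocks. Lemma~\ref{lem:mass}(3) bounds the future mass of a mixture of residuals, provided that the mixing weights are dominated by the observer's mass. We need weights that are dominated for all observers at once.

\begin{lemma}\label{lem:align}
Let $\Omega$ be a finite set. Let $\nu_1,\dots,\nu_k:\Rp^\Omega\to\Rp$ be monotone, positively homogeneous, subadditive, and positive on non-zero arguments. Write $\nu_i(A)$ for $\nu_i(\one_A)$. Then $\Omega$ has a partition into non-empty parts such that:
\begin{enumerate}
\item distinct parts $A$ have distinct vectors $(\lceil\log\nu_i(A)\rceil)_{i\leq k}$;
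\item every part $A$ carries a probability distribution $\pi$ with
\[
\nu_i(A)\sum_{h\in A}\pi(h)\theta(h)\ \leq\ k^{2k+1}\,\nu_i(\theta)\qquad\text{for all $i$ and all $\theta\in\Rp^\Omega$.}
\]
\end{enumerate}
\end{lemma}

The constant does not depend on $|\Omega|$, which in our application is exponential in $n$. The proof takes a partition that minimizes a suitable potential, an idea that we borrow from Alon et al.~\cite{ANSTV07}, and obtains $\pi$ by convex duality.

\subparagraph{From Schedulers to Strategies}
Given numbers $\rho_1,\dots,\rho_k>0$, we measure the future leakage of a scheduler $\tau$ by
\[
\lambda_i(\tau)=\sum_{j\geq0}\rho_i^{-j}\,\|w^j_\tau\|_i .
\]
The term for $j=0$ shows that $\lambda_i(\tau)\geq1$. The sum is finite if $\rate_i(\tau)<\alpha_i^*\log\rho_i$. The next lemma says that a large charge in one block is paid for by a drop in $\lambda_i$.

\begin{lemma}\label{lem:cut}
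In either setting, let $\tau$ be a scheduler from $s$ with all $\lambda_i(\tau)$ finite. There is a block $(\beta,\lab)$ at $s$, and for each label $a=(t,c,e)$ in its range a scheduler $\tau_a$ from $t$, such that:
\begin{enumerate}
\item $2^{e_i}\lambda_i(\tau_a)\leq\Gamma\rho_i^n\lambda_i(\tau)$ for all $i$;
\item if $w_{\tau_a}(h')>0$, then $w_\tau(hh')>0$ for some $h\in\lab^{-1}(a)$.
\end{enumerate}
\end{lemma}

Player~$0$ applies this lemma in every round. The first property telescopes and gives the energy condition. The second transfers the parity condition.

\begin{proposition}\label{prop:complete}
If $r$ is achievable, then Player~$0$ wins $\mathcal{B}(n,b)$ for $b_i=\lceil nr_i/\alpha_i^*\rceil+1+\lceil\log\Gamma\rceil$.
\end{proposition}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
\eps_n=\max_i\alpha_i^*\cdot\frac{\lceil\log(8\Gamma|\Lab|)\rceil}{n}
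= O\Big(\max_i\alpha_i^*\cdot\frac{k\log(kn|\G|)}{n}\Big).
\]
Compute the least $n$ with $\eps_n\leq\eps$. Take $b$ from Proposition~\ref{prop:complete} and solve $\mathcal{B}(n,b)$ by Theorem~\ref{thm:energy}. If Player~$0$ does not win, then $r$ is not achievable. Otherwise, Proposition~\ref{prop:sound} gives a correct finite-state scheduler. Since $b_i\leq nr_i/\alpha_i^*+3+\log\Gamma$, its $i$th rate is at most $r_i+\eps_n$.
\end{proof}

\begin{corollary}\label{cor:pareto}
In both settings, given a rational $\eps>0$, one can compute a finite set $F$ of rational vectors, each with a finite-state scheduler that achieves it, such that for every achievable $r$ some $q\in F$ satisfies $q_i\leq r_i+\eps$ for all $i$.
\end{corollary}

\begin{proof}
Take a finite grid of mesh $\eps/2$ that covers $\prod_i[0,\alpha_i^*\log|X|]$. Run the algorithm with error $\eps/2$ at each grid point. Whenever it returns a scheduler, add the point, increased by $\eps/2$ in each coordinate, to $F$. If $\sigma$ achieves $r$, then rounding the rates of $\sigma$ up gives an achievable grid point, at which the algorithm returns a scheduler.
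\end{proof}

In particular, if some correct scheduler leaks nothing, then for every $\eps$ the algorithm finds a correct finite-state scheduler with all rates at most $\eps$. This holds even if the former is not computable.

\section{Lower Bounds for Scheduler Synthesis}\label{sec:lower}

The error term in Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:undec}
It is undecidable whether the zero vector is achievable. This holds with two observers in the deterministic setting, and with one observer of order $\infty$ in the randomized setting.
\end{theorem}

The \emph{gap problem} is the promise problem of distinguishing instances in which $r$ is achievable from instances in which $(r_1+\eps,\dots,r_k+\eps)$ is not. The specification is the colouring of $\G$, and $1/\eps$ is an integer given in unary.

\begin{theorem}\label{thm:nexp}
For every fixed $k\geq2$, the gap problem in the deterministic setting is \NEXP-complete.
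\end{theorem}

Both deterministic lower bounds repeatedly ask two processes about cells of a tiling. If no tiling exists, the scheduler must let one process depend on the other's question. The potentials $\lambda_i$ show that this forces a positive rate, however the scheduler distributes the leaks between the observers.

The restriction to orders above $1$ is also necessary. At order $1$, leakage is measured by Shannon's mutual information. Elkouss and P\'erez-Garc\'ia~\cite{EP18} show that no algorithm approximates the maximal mutual information rate of a finite-state channel to within $1/5$. Such a channel is a game structure in which the scheduler has a single move.

\section{Related Work}

To our knowledge, no earlier work computes optimal leakage rates over all schedulers that satisfy a temporal specification.

\subparagraph{Synthesis from Hyperproperties}
Distributed synthesis is undecidable~\cite{PR90}, and the decidable architectures are those without information forks~\cite{FS05}. Similar conditions define the linear fragment of \texttt{HyperLTL}~\cite{FHLST18} and the hierarchical instances of strategy logic~\cite{BMMRV21}. These results give exact answers for restricted patterns of observation, whereas ours gives approximate answers without ordering the observers. Kupferman, Leshkowitz and Shamash Halevy~\cite{KLS24} synthesize systems that hide the truth value of temporal secrets. They leave open the variant in which the observer knows the synthesized system. Our observers have this knowledge, but our notion of secrecy is different.

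\subparagraph{Quantitative Information Flow}
Min-entropy leakage is due to Smith~\cite{Smith09}, and the formula for its capacity to Braun et al.~\cite{BCP09}. Our interactive definition follows Mestel~\cite{Mestel19}, who proves that the leakage of a given deterministic transducer is logarithmic or linear. The closest synthesis result is that of Kawamoto and Given-Wilson~\cite{KG15}. They use linear programming to find a scheduler that minimizes the leakage to one observer when finitely many finite traces are interleaved.

\subparagraph{Growth Rates}
Paying a logarithmic price per block for the state of a channel is a classical device~\cite{Gallager68}. Our potentials resemble the norms that Rota and Strang~\cite{RS60} associate with the joint spectral radius. In entropy games~\cite{ACDDHK16}, a player minimizes the growth rate of a single set of paths. In our problem, each observer identifies paths in a different way, which is what makes Lemma~\ref{lem:align} necessary. The partition theorem of Alon et al.~\cite{ANSTV07}, whose method we adapt, concerns cardinalities of projections of finite sets.

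\section{Conclusion}

For a fully informed scheduler in a finite structure, the optimal trade-off between the leakage rates to any number of observers can be approximated under any $\omega$-regular specification. Up to $\eps$ bits per step, this strategic hyperproperty reduces to a game of perfect information. Rates ignore sublinear leakage, so they bound the bandwidth of a covert channel and do not by themselves protect a short key. Our results do not cover partially informed schedulers, deterministic schedulers in stochastic structures, or asynchronous observers that supply inputs.

\begin{thebibliography}{99}
\small
\bibitem{ANSTV07} N.~Alon, I.~Newman, A.~Shen, G.~Tardos, N.~Vereshchagin. Partitioning multi-dimensional sets in a small number of ``uniform'' parts. \emph{European J. Combin.} 28(1), 2007.
\bibitem{ACDDHK16} E.~Asarin, J.~Cervelle, A.~Degorre, C.~Dima, F.~Horn, V.~Kozyakin. Entropy games and matrix multiplication games. \emph{STACS}, 2016.
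\bibitem{BMMRV21} R.~Berthon, B.~Maubert, A.~Murano, S.~Rubin, M.~Y.~Vardi. Strategy logic with imperfect information. \emph{ACM Trans. Comput. Log.} 22(1), 2021.
\bibitem{BF21} R.~Beutner, B.~Finkbeiner. A temporal logic for strategic hyperproperties. \emph{CONCUR}, 2021.
\bibitem{BF23} R.~Beutner, B.~Finkbeiner. HyperATL*: A logic for hyperproperties in multi-agent systems. \emph{Log. Methods Comput. Sci.} 19(2), 2023.
\bibitem{BT00} V.~D.~Blondel, J.~N.~Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.} 41(2), 2000.
\bibitem{BCP09} C.~Braun, K.~Chatzikokolakis, C.~Palamidessi. Quantitative notions of leakage for one-try attacks. \emph{MFPS}, 2009.
\bibitem{CRR14} K.~Chatterjee, M.~Randour, J.-F.~Raskin. Strategy synthesis for multi-dimensional quantitative objectives. \emph{Acta Informatica} 51, 2014.
\bibitem{CS10} M.~R.~Clarkson, F.~B.~Schneider. Hyperproperties. \emph{J. Comput. Secur.} 18(6), 2010.
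\bibitem{CJLS17} T.~Colcombet, M.~Jurdzi\'nski, R.~Lazi\'c, S.~Schmitz. Perfect half space games. \emph{LICS}, 2017.
\bibitem{EP18} D.~Elkouss, D.~P\'erez-Garc\'ia. Memory effects can make the transmission capability of a communication channel uncomputable. \emph{Nature Commun.} 9, 2018.
\bibitem{vEB97} P.~van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}, Marcel Dekker, 1997.
\bibitem{FHLST18} B.~Finkbeiner, C.~Hahn, P.~Lukert, M.~Stenger, L.~Tentrup. Synthesizing reactive systems from hyperproperties. \emph{CAV}, 2018.
\bibitem{FS05} B.~Finkbeiner, S.~Schewe. Uniform distributed synthesis. \emph{LICS}, 2005.
\bibitem{Gallager68} R.~G.~Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Gray91} J.~W.~Gray~III. Toward a mathematical foundation for information flow security. \emph{IEEE S\&P}, 1991.
\bibitem{KG15} Y.~Kawamoto, T.~Given-Wilson. Quantitative information flow for scheduler-dependent systems. \emph{QAPL}, 2015. arXiv:1509.08562.
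\bibitem{KLS24} O.~Kupferman, O.~Leshkowitz, N.~Shamash Halevy. Synthesis with privacy against an observer. \emph{FoSSaCS}, 2024. Full version arXiv:2411.08635.
\bibitem{Mestel19} D.~Mestel. Quantifying information flow in interactive systems. \emph{CSF}, 2019. arXiv:1905.04332.
\bibitem{PR90} A.~Pnueli, R.~Rosner. Distributed reactive systems are hard to synthesize. \emph{FOCS}, 1990.
\bibitem{RS60} G.-C.~Rota, G.~Strang. A note on the joint spectral radius. \emph{Indag. Math.} 22, 1960.
\bibitem{Sibson69} R.~Sibson. Information radius. \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.} 14, 1969.
\bibitem{Smith09} G.~Smith. On the foundations of quantitative information flow. \emph{FoSSaCS}, 2009.
\bibitem{WJ90} J.~T.~Wittbold, D.~M.~Johnson. Information flow in nondeterministic systems. \emph{IEEE S\&P}, 1990.
\end{thebibliography}

\appendix

\section{Additional Material for Section~\ref{sec:rates}: Leakage Rates}

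\begin{proof}[Proof of Lemma~\ref{lem:mass}]
\textbf{(1)} The map $\|\cdot\|$ is a maximum of sums of monotone seminorms, which gives the first three properties. Every history $h$ is consistent with the strategies that replay its inputs, so $\|\one_{\{h\}}\|=1$. The two bounds follow by monotonicity and subadditivity.

\medskip\noindent\textbf{(2)} Fix $g$ and $p$ for $n+m$ steps. Let $g_v$ be the continuation of $g$ after the low view $v$, and $f_h$ the continuation of $f$ after the high view of $h$. For an asynchronous observer, there is only one low strategy. Put
\[
T(f,v,v')=\sum_h\varphi(h)\,\psi[f_h,g_v,v'],
\]
where $h$ ranges over the histories in $H_n(s)$ with low view $v$ that are consistent with $f$ and $g$. Then $(\varphi\otimes\psi)[f,g,u]=\sum_{vv'=u}T(f,v,v')$. Let $z_v(f)=\varphi[f,g,v]$. We have $\sum_v|z_v|_p\leq\|\varphi\|$. By the triangle inequality, it therefore suffices to show that, for each $v$,
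\begin{equation}\label{eq:prod}
\sum_{v'}|T(\cdot,v,v')|_p\leq|z_v|_p\,\|\psi\|.
\end{equation}
We can write $T(f,v,v')=z_v(f)\sum_{f'}q_f(f')\psi[f',g_v,v']$ for a distribution $q_f$ that does not depend on $v'$. If $\alpha=\infty$, bounding this average by a maximum proves~\eqref{eq:prod}. Let $\alpha<\infty$. If $|z_v|_p=0$, both sides vanish. Otherwise define the distribution
\[
p'=|z_v|_p^{-\alpha}\sum_f p(f)\,z_v(f)^\alpha\,q_f .
\]
Jensen's inequality gives $|T(\cdot,v,v')|_p\leq|z_v|_p\,|\psi[\cdot,g_v,v']|_{p'}$. Summing over $v'$ proves~\eqref{eq:prod}.

\medskip\noindent\textbf{(3)} Let $g'$ and $p'$ attain $\|\psi\|$. By the equality case of H\"older's inequality, there are functions $\xi_{v'}\geq0$, of norm at most $1$ in $L^{\alpha^*}(p')$, such that
\[
\|\psi\|=\sum_{v',f'}p'(f')\,\xi_{v'}(f')\,\psi[f',g',v'].
\]
For $h$ ending in $t$, let $\chi_h(h')=\chi(hh')$ and
\[
\varphi(h)=\sum_{v',f'}p'(f')\,\xi_{v'}(f')\,\chi_h[f',g',v'].
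\]
Let $\varphi(h)=0$ for all other $h$. By linearity and the assumption on $\ell$,
\[
\|\psi\|=\sum_h\ell(h)\varphi(h)\leq\|\varphi\|.
\]
Let $g$ and $p$ attain $\|\varphi\|$. Write $f;f'$ for the strategy that follows $f$ for $n$ steps and then applies $f'$ to the remainder of its view, and define $g;g'$ likewise. If $h$ is consistent with $f,g$ and $h'$ with $f',g'$, then $hh'$ is consistent with $f;f'$ and $g;g'$. With H\"older's inequality, we get
\[
\varphi[f,g,v]\leq\sum_{v'}\big|\,f'\mapsto\chi[f;f',\,g;g',\,vv']\,\big|_{p'}.
\]
Let $p''$ be the distribution of $f;f'$ for independent $f\sim p$ and $f'\sim p'$. Applying $|\cdot|_p$ and summing over $v$ gives
\[
\|\varphi\|\leq\sum_{v,v'}\big|\chi[\,\cdot\,,g;g',vv']\big|_{p''}.
\]
Since $v$ has length at most $n$, each view arises as $vv'$ in at most $n+1$ ways. The last sum is thus at most $(n+1)\|\chi\|$.
\end{proof}

\section{Additional Material for Section~\ref{sec:synth}: Scheduler Synthesis}

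\subsection{Soundness}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Fix a block for each vertex $(s,R)$. By Theorem~\ref{thm:energy}, we can compute a finite-memory winning strategy. Let $K$ be its constant. The scheduler $\sigma$ executes the block $(\beta,\lab)$ selected by the strategy. After $n$ steps, it passes the label of these steps to the strategy as the move of Player~$1$, and repeats. It stores only the memory of the strategy and the history of the current block, so it is finite-state. In the deterministic setting, it is deterministic.

Every outcome of $\sigma$ induces a play of the strategy. The colour of a round is the least colour in the corresponding block. The outcome and the play therefore have the same least recurring colour, and $\sigma$ is correct.

Consider $Jn+j$ steps, where $0\leq j<n$. A sequence of labels $a_1,\dots,a_J$ consistent with the strategy determines blocks $(\beta_u,\lab_u)$ for $u\leq J+1$. Let $\varphi_u$ be the restriction of $w^n_{\beta_u}$ to $\lab_u^{-1}(a_u)$, and let $e^{(u)}$ be the vector in $a_u$. Then
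\[
w_\sigma^{Jn+j}=\sum_{a_1,\dots,a_J}\varphi_1\otimes\dots\otimes\varphi_J\otimes w^j_{\beta_{J+1}}.
\]
We have $\|\varphi_u\|_i\leq2^{e^{(u)}_i}$, and the energy condition gives $\sum_ue_i^{(u)}\leq Jb_i+K$. By Lemma~\ref{lem:mass}(1) and~(2),
\[
\|w_\sigma^{Jn+j}\|_i\leq|\Lab|^J\cdot2^{Jb_i+K}\cdot|X|^n .
\]
Taking logarithms and letting $J\to\infty$ proves the bound.
\end{proof}

\subsection{The Partition Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
Put $\Phi(A)=\big(\prod_i\nu_i(A)\big)^{1/(2k)}$. Among the finitely many partitions of $\Omega$, choose one that minimizes the sum of $\Phi$ over its parts.

\medskip\noindent\emph{First property.} Suppose that distinct parts $A$ and $A'$ have the same vector $e$, and put $Q=2^{(e_1+\dots+e_k)/(2k)}$. Both $\nu_i(A)$ and $\nu_i(A')$ exceed $2^{e_i-1}$, so
\[
\Phi(A)+\Phi(A')>2\cdot 2^{-1/2}Q=\sqrt2\,Q.
\]
By subadditivity, $\nu_i(A\cup A')\leq2^{e_i+1}$, so $\Phi(A\cup A')\leq\sqrt2\,Q$. Merging the two parts would decrease the sum, a contradiction.

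\medskip\noindent\emph{Second property.} Fix a part $A$. We claim that whenever $A$ is the disjoint union of possibly empty sets $A_1,\dots,A_k$,
\begin{equation}\label{eq:split}
\nu_i(A_i)\geq k^{-2k}\,\nu_i(A)\quad\text{for some }i.
\end{equation}
Otherwise, monotonicity of the other $k-1$ factors would give $\Phi(A_i)<\Phi(A)/k$ for every $i$. Replacing $A$ by the non-empty $A_i$ would then decrease the sum.

We extend functions on $A$ by zero. For $\theta\in\mathbb{R}^A$, define
\[
\nu(\theta)=\inf\Big\{\sum_i\frac{\nu_i(\theta_i)}{\nu_i(A)}\ :\ \theta_1,\dots,\theta_k\in\Rp^A,\ \ \theta_1+\dots+\theta_k\geq\theta\Big\}.
\]
This function is finite, non-negative, positively homogeneous and subadditive. It vanishes for $\theta\leq0$.

If $\sum_i\theta_i\geq\one_A$, then every $h\in A$ has an index $i$ with $\theta_i(h)\geq1/k$. So $A$ is a disjoint union of sets $A_i$ with $\theta_i\geq\one_{A_i}/k$. By~\eqref{eq:split}, it follows that $\nu(\one_A)\geq k^{-2k-1}$.

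By the Hahn--Banach theorem, there is a linear functional $\mu\leq\nu$ on $\mathbb{R}^A$ with $\mu(\one_A)=\nu(\one_A)$. For $\theta\geq0$ we have $\mu(-\theta)\leq\nu(-\theta)=0$, so $\mu$ has non-negative coefficients. Hence $\pi=\mu/\mu(\one_A)$ is a distribution on $A$. For $\theta\in\Rp^\Omega$ and each $i$,
\[
k^{-2k-1}\sum_{h\in A}\pi(h)\theta(h)\leq\mu(\theta|_A)\leq\nu(\theta|_A)\leq\frac{\nu_i(\theta)}{\nu_i(A)}.\qedhere
\]
\end{proof}

\subsection{Cutting off a Block}

\begin{proof}[Proof of Lemma~\ref{lem:cut} in the randomized setting]
We obtain $\beta$ by rounding the first $n$ steps of $\tau$. In each distribution, select a largest entry, round all other entries down to multiples of $1/D$, and add the remainder to the selected entry. The remainder is less than $|Y|/D$, and the selected entry is at least $1/|Y|$. So no entry grows by more than the factor $1+|Y|^2/D=1+1/(2n)$. Writing $\varphi=w_\beta^n$, we get $\varphi\leq2w_\tau^n$.

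For a state $t$ and a colour $c$, let $\Omega$ be the set of histories with $\varphi(h)>0$, final state $t$ and least colour $c$ among $s_1,\dots,s_n$. By Lemma~\ref{lem:mass}(1), we can apply Lemma~\ref{lem:align} to $\nu_i(\theta)=\|\theta\cdot\varphi\|_i$. Give each part $A$ the label $(t,c,e)$ with $e_i=\lceil\log\nu_i(A)\rceil$. Since $(p_{\min}/D)^n\leq\nu_i(A)\leq|X|^n$, we have $|e_i|\leq B$. Distinct parts receive distinct labels. Doing this for all $t$ and $c$ therefore defines a block.

Let $A$ be the part with label $a$, and let $\pi$ be its distribution. Define $\tau_a$ as the mixture of the residuals $\tau/h$ according to $\pi$. Property~2 holds because $w_\tau(h)\geq\varphi(h)/2>0$ for all $h\in A$.

For property~1, fix $i$ and let $\gamma=k^{-2k-1}\nu_i(A)$. Define $\ell(h)=\gamma\,\pi(h)/\varphi(h)$ on $A$, and $\ell(h)=0$ elsewhere. Let $\varphi':H_n(s)\to\Rp$ be arbitrary. Lemma~\ref{lem:align}(2), applied to the function $\theta$ that equals $\varphi'/\varphi$ on $A$ and $0$ elsewhere, gives
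\[
\sum_h\ell(h)\varphi'(h)\leq\|\varphi'\cdot\one_A\|_i\leq\|\varphi'\|_i .
\]
So $\ell$ satisfies the assumption of Lemma~\ref{lem:mass}(3). Moreover,
\[
\gamma\,w_{\tau_a}(h')=\sum_h\ell(h)\varphi(h)\,w_{\tau/h}(h')\leq2\sum_h\ell(h)\,w_\tau(hh').
\]
Hence $\gamma\|w^j_{\tau_a}\|_i\leq2(n+1)\|w_\tau^{n+j}\|_i$ for all $j$. Multiplying by $\rho_i^{-j}$ and summing gives $\gamma\lambda_i(\tau_a)\leq2(n+1)\rho_i^n\lambda_i(\tau)$. Property~1 follows, as $2^{e_i}\leq2\nu_i(A)=2k^{2k+1}\gamma$.
\end{proof}

In the deterministic setting, mixtures are not available. A counting argument replaces them. Call a set of histories \emph{$i$-separated} if its elements are consistent with a common low strategy of observer $i$ and have pairwise distinct low views.

\begin{lemma}\label{lem:count}
In the deterministic setting, let $A\subseteq H_n(s)$ consist of histories of weight $1$ under $\tau$. Then $\|\one_A\|_i$ is the largest size of an $i$-separated subset of $A$. Every such subset $A'$ satisfies
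\[
\sum_{h\in A'}\lambda_i(\tau/h)\leq\kappa\,\rho_i^n\lambda_i(\tau),
\]
where $\kappa=1$ for a synchronous and $\kappa=n+1$ for an asynchronous observer.
\end{lemma}

\begin{proof}
Recall that $\alpha_i=\infty$. For all $f$ and $g$, exactly one history in $H_n(s)$ of positive weight is consistent with both. So $\max_f\one_A[f,g,v]$ is $1$ if some $h\in A$ with low view $v$ is consistent with $g$, and is $0$ otherwise. This proves the first claim.

For the second, fix $j$. For $h\in A'$, let $v_h$ be its low view, and let $g_h$ attain $\|w^j_{\tau/h}\|_i$. Let $g$ follow the common low strategy of $A'$ for $n$ steps, and continue with $g_h$ after the view $v_h$. The high agents can force $h$ by replaying its inputs, and can then follow any strategy. Thus, for all $v'$,
\[
\max_{f'}w^j_{\tau/h}[f',g_h,v']\leq\max_f w_\tau^{n+j}[f,g,v_hv'].
\]
The map $(h,v')\mapsto v_hv'$ is at most $\kappa$-to-one, so $\sum_{h\in A'}\|w^j_{\tau/h}\|_i\leq\kappa\|w_\tau^{n+j}\|_i$. Multiply by $\rho_i^{-j}$ and sum over $j$.
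\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut} in the deterministic setting]
Let $\beta$ consist of the first $n$ steps of $\tau$, and put $U_i=(n+1)\rho_i^n\lambda_i(\tau)$. For $h\in H_n(s)$ of weight $1$, Lemma~\ref{lem:count} gives $\lambda_i(\tau/h)\leq U_i$. Label $h$ by its final state, its least colour, and the numbers
\[
e_i=\min\Big\{B,\ \Big\lceil\log\frac{U_i}{\lambda_i(\tau/h)}\Big\rceil\Big\}\in\{0,\dots,B\}.
\]
Let $A$ be the non-empty set of histories with label $a=(t,c,e)$. If $e_i=B$, then $\|\one_A\|_i\leq|X|^n\leq2^{e_i}$. Otherwise $\lambda_i(\tau/h)\geq2^{-e_i}U_i$ for all $h\in A$, and Lemma~\ref{lem:count} gives $\|\one_A\|_i\leq2^{e_i}$. So we have defined a block. Put $\tau_a=\tau/h$ for any $h\in A$. Then property~2 is immediate, and $2^{e_i}\lambda_i(\tau_a)\leq2U_i\leq\Gamma\rho_i^n\lambda_i(\tau)$.
\end{proof}

\subsection{Completeness}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
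Let $\sigma$ achieve $r$, and define $\rho_i$ by $\log\rho_i=r_i/\alpha_i^*+1/n$. Then all $\lambda_i(\sigma)$ are finite, and $\log(\Gamma\rho_i^n)\leq b_i$.

Player~$0$ maintains a scheduler from the current state, starting with $\tau_0=\sigma$. In round $u$, she applies Lemma~\ref{lem:cut} to $\tau_{u-1}$ and plays the range of the resulting block. When Player~$1$ answers with $a_u=(t_u,c_u,e^{(u)})$, she lets $\tau_u$ be the scheduler that the lemma provides for $a_u$. By property~1, its potentials are again finite. Fix a play of this strategy, and let $A_u$ be the set of histories labelled $a_u$ in round $u$.

\medskip\noindent\emph{Energy.} Property~1 gives $b_i-e_i^{(u)}\geq\log\lambda_i(\tau_u)-\log\lambda_i(\tau_{u-1})$. Since $\lambda_i(\tau_J)\geq1$, we obtain
\[
\sum_{u\leq J}\big(b_i-e_i^{(u)}\big)\geq-\log\lambda_i(\sigma)
\]
for all $J$. This bound does not depend on the play.

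\medskip\noindent\emph{Parity.} Fix $J$. Start from the history of length $0$, which has weight $1$ under $\tau_J$, and apply property~2 for $u=J,\dots,1$. This gives $h_u\in A_u$ with $w_\sigma(h_1\cdots h_J)>0$. The sequences $(h_1,\dots,h_J)$ with this property thus form an infinite, finitely branching tree. By K\"onig's lemma, $\sigma$ has an outcome $h_1h_2\cdots$ with $h_u\in A_u$ for all $u$. The least colour in its $u$th block is $c_u$. Since $\sigma$ is correct, the least colour that recurs in $c_1c_2\cdots$ is even.
\end{proof}

\section{Additional Material for Section~\ref{sec:lower}: Lower Bounds}

\subsection{The Tiling Structure}

A \emph{tiling system} consists of a finite set $T$ of tiles, horizontal and vertical compatibility relations, and a tile $t_0$ prescribed at the origin. It is undecidable whether $\mathbb{N}^2$ can be tiled. Given also $m$ in unary, it is \NEXP-complete whether the square $\{0,\dots,2^m-1\}^2$ can be tiled (see~\cite{vEB97}). By compactness, $\mathbb{N}^2$ can be tiled if all these squares can.

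We define a deterministic structure $\G_T$ with two input agents, $M=\{0,1\}^2\cup\{\#\}$ and $Y=T^2$. A play is meant to consist of rounds. In a round, agent $i$ spells out the two coordinates of a cell $z_i$ in binary, least significant bits first. Then both agents play $\#$ in the same step, and the scheduler's move $(t_1,t_2)$ in that step is its answer. A monitor in the state checks that
\begin{itemize}
\item $t_1=t_0$ if $z_1=(0,0)$, and $t_1=t_2$ if $z_1=z_2$;
\item $(t_1,t_2)$ is horizontally compatible if $z_2=z_1+(1,0)$, and vertically compatible if $z_2=z_1+(0,1)$.
\end{itemize}
A constant number of states suffices to recognize these relations between $z_1$ and $z_2$. If a check fails, the monitor enters a rejecting sink. Otherwise it restarts. If only one agent plays $\#$, it enters an accepting sink. States with the monitor in the rejecting sink have colour $1$, and all others have colour $0$.

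Observer $i$ is synchronous and has $\Xi_L=\{i\}$ and constant $o_H$. It sees $t_i$ in the steps where agent $i$ plays $\#$, and a blank otherwise. These observations are stored next to the monitor and continue in the sinks.

The structure $\G_{T,m}$ additionally enters the accepting sink when a round has more than $m$ steps before $\#$. Its size is polynomial in $|T|$ and $m$.

\begin{lemma}\label{lem:tile}
In the deterministic setting, the following hold.
\begin{enumerate}
\item If $\mathbb{N}^2$ can be tiled, then $(0,0)$ is achievable in $\G_T$. If the square of side $2^m$ can be tiled, then $(0,0)$ is achievable in $\G_{T,m}$.
\item If the square of side $2^m$ cannot be tiled, then every correct scheduler $\sigma$ in $\G_T$ or $\G_{T,m}$ satisfies $\rate_1(\sigma)+\rate_2(\sigma)\geq1/(m+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1)} Fix a tiling. Let $t_i$ be the tile at the cell that agent $i$ has spelled out since its previous $\#$, or $t_0$ if this cell lies outside the tiled region. This scheduler is correct. The view of each observer is determined by its own strategy, so nothing leaks.

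\medskip\noindent\textbf{(2)} Let $n=m+1$, and take any $\rho_i>2^{\rate_i(\sigma)}$. Let $\tau$ be a correct scheduler with finite potentials from a state in which the monitor is in its initial state. Consider its answers in the rounds of exactly $n$ steps. If $t_1$ depended only on $z_1$, and $t_2$ only on $z_2$, the checks would make these two functions one tiling of the square. So for some $i$ there are two such rounds with the same inputs of agent $i$ and different answers $t_i$. They form an $i$-separated set.

By Lemma~\ref{lem:count}, one of these rounds $h$ satisfies $\lambda_i(\tau/h)\leq\rho_i^n\lambda_i(\tau)/2$. Applied to $\{h\}$, the lemma gives $\lambda_{i'}(\tau/h)\leq\rho_{i'}^n\lambda_{i'}(\tau)$ for the other observer $i'$. Therefore
\[
\lambda_1(\tau/h)\,\lambda_2(\tau/h)\leq\tfrac12(\rho_1\rho_2)^n\,\lambda_1(\tau)\,\lambda_2(\tau).
\]
After $h$ the monitor has restarted, and $\tau/h$ is correct. Starting from $\sigma$, we can thus repeat the argument forever. The product of the potentials never falls below $1$, so $(\rho_1\rho_2)^n\geq2$. Letting each $\rho_i$ tend to $2^{\rate_i(\sigma)}$ proves the claim.
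\end{proof}

\subsection{Lower Bound Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
In the deterministic setting, Lemma~\ref{lem:tile} shows that $(0,0)$ is achievable in $\G_T$ exactly if $\mathbb{N}^2$ can be tiled.

For the randomized setting, let $P_0$ and $P_1$ be non-negative rational square matrices. Let $a_n$ be the largest average row sum of a product of $n$ of them. The limit $\varrho=\lim_na_n^{1/n}$ is their joint spectral radius, and it is undecidable whether $\varrho\leq1$~\cite{BT00}.

Let $q$ be a positive integer that bounds all row sums of $P_0$ and $P_1$. We build a structure with one scheduler move, all colours $0$, no low agent, and one high agent who sees nothing. The first step selects a hidden index $i$ uniformly. In each later step, the high agent inputs $(b,u)\in\{0,1\}\times\{1,\dots,q\}$. With probability $P_b(i,i')/q$, the index becomes $i'$ and the observer sees $u$. With the remaining probability, the structure enters a sink that shows $\bot$.

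After $n+1$ steps, the $q^n$ views without $\bot$ contribute $a_n$ to the mass. The views with exactly $j<n$ symbols $u$ before the first $\bot$ contribute at most $a_j$. The only scheduler $\sigma$ therefore satisfies $\max(1,a_n)\leq\|w_\sigma^{n+1}\|\leq\sum_{j\leq n}a_j$. Its rate is $\log\max(1,\varrho)$, which is $0$ exactly if $\varrho\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nexp}]
\emph{Hardness.} Map $(T,m)$ to $\G_{T,m}$ with $r=0$ and $\eps=1/(3m+3)$, and apply Lemma~\ref{lem:tile}. For $k>2$, add observers who see nothing.

\medskip\noindent\emph{Membership.} Take $n$ and $b$ as in the proof of Theorem~\ref{thm:main}. For fixed $k$, both $n$ and $|\Lab|$ are polynomial in $|\G|$ and $1/\eps$. So there are exponentially many pairs $(s,R)$, and each block has exponential size. Guess a family of such pairs, with at least one for each state, and a block for each pair.

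Each block can be verified in exponential time. Indeed, for a synchronous observer, $\|\one_A\|_i$ is computed on the tree of low views by taking maxima over low inputs and sums over observations. For an asynchronous observer, it is the number of low views of $A$.

Finally, solve $\mathcal{B}(n,b)$ with Player~$0$ restricted to the guessed family, and accept if she wins. By Theorem~\ref{thm:energy}, this takes exponential time. If $r$ is achievable, then guessing all legal pairs leads to acceptance by Proposition~\ref{prop:complete}. If some guess leads to acceptance, then Player~$0$ also wins the unrestricted game, and $(r_1+\eps,\dots,r_k+\eps)$ is achievable by Proposition~\ref{prop:sound}.
\end{proof}

\end{document}
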